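# The sample size needed by score matching estimators for circular distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The score matching estimator of Mardia, Kent and Laha is consistent in a fixed exponential family on the circle. This paper determines how fast the family can grow. A log density with $K$ harmonics is fitted to $n$ observations from a fixed generalized von Mises distribution, where $n^{\varepsilon}\le K\le n^{1-\varepsilon}$ for some $\varepsilon>0$. Maximum likelihood is consistent throughout this range, but score matching is consistent if and only if $K=o(n^{3/4})$. At the threshold the error in the log density converges to an explicit Gaussian bridge. Above it the fitted distribution collapses to a random point. This happens even for uniform data, where score matching is fully efficient for each fixed $K$. For uniform data we also find the exact order of the error in the first harmonic for any set of harmonics that contains it and has $m\le n^{1-\varepsilon}$ parameters. No such set gives a consistent estimate of that harmonic unless $m=o(n^{3/4})$.

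*Some key words:* Brownian bridge, Cumulant, Generalized von Mises distribution, Increasing dimension, Score matching.

## 1 Introduction

Score matching (Hyvärinen, 2005) fits an exponential family by solving linear equations; in one dimension the criterion also appears in Cox (1985). Mardia et al. (2016) developed the method on compact manifolds and proved consistency and asymptotic normality for a fixed model. Their examples use harmonics of degree one and two, and they point to the models of Beran (1979) for higher degrees. Here we ask how high the degree can be taken. On the circle, for a fixed true distribution and degrees between $n^{\varepsilon}$ and $n^{1-\varepsilon}$, the threshold is $n^{3/4}$.

The closest earlier work is of two kinds. The first compares limiting covariance matrices. Koehler et al. (2023) show that poor isoperimetry or rapidly oscillating sufficient statistics can make score matching inefficient, and Pabbaraju et al. (2023) bound the loss in polynomial families. The second gives upper bounds in large models. Examples are Sriperumbudur et al. (2017) for penalized kernel families, Smedira et al. (2026) for polynomial families, and Fan et al. (2026) for weighted score matching with a trigonometric sieve. The last paper assumes that the fourth power of the truncation level is small compared with $n$. For maximum likelihood in growing trigonometric families, see Barron and Sheu (1991).

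The loss found here cannot be seen in the limiting covariance matrix for fixed $K$. It comes from the cubic term in an expansion of the estimator, and our upper and lower bounds for it match. A related effect is known in regression with many covariates, where a quadratic term enters the limit (Cattaneo et al., 2018).

## 2 Background on exponential families on the circle

Let $\mu(d\theta)=d\theta/(2\pi)$. Let $A=-A$ be a set of $m$ nonzero integers, and let $V$ be the $m$-dimensional space of real trigonometric polynomials with frequencies in $A$. The model consists of the densities $f_u\propto e^{u}$ $(u\in V)$ with respect to $\mu$. The choice $A=\{\pm1,\ldots,\pm K\}$ gives the generalized von Mises model of order $K$ (Gatto and Jammalamadaka, 2007).

Write $P_n$ for the empirical distribution of the data $\theta_1,\ldots,\theta_n$. The score matching estimator $\hat u$ minimizes $P_n(\tfrac12u'^2+u'')$ over $V$. Differentiation maps $V$ onto itself, so the estimating equations are
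$$
P_n(\hat u'v+v')=0\qquad(v\in V).\tag{1}
$$
In every setting below, (1) has a unique solution with probability tending to 1. Put $\hat f=f_{\hat u}$.

The main result uses two conditions.

* **A1.** $A=\{\pm1,\ldots,\pm K\}$, where $n^\varepsilon\le K\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$.
* **A2.** The data are a random sample from $f=f_{u_0}$, where $u_0$ is a trigonometric polynomial with zero mean that does not depend on $n$.

Thus the model is correct for all large $n$. Condition A2 includes the uniform and von Mises distributions.

## 3 The estimator with a growing number of harmonics

Let $W$ be standard Brownian motion on $[0,2\pi]$ and put
$$
X(\theta)=\Big(\frac{11\pi}{6}\Big)^{1/2}\int_0^\theta f^{-3/2}\,dW,\qquad
Z_0(\theta)=X(\theta)-\frac{\int_0^\theta f^{-1}d\mu}{\int_0^{2\pi}f^{-1}d\mu}\,X(2\pi).
$$
Let $Z=Z_0-\int Z_0\,d\mu$. When $f=1$, this is a multiple of a centred Brownian bridge.

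**Theorem 1.** *Assume A1 and A2, and put $\sigma=K^2/n^{3/2}$.*

*(a) The score matching and maximum likelihood estimators exist with probability tending to 1, and*
$$
\|\hat u-u_0\|_\infty=O_P\{\sigma+(K\log n/n)^{1/2}\},\qquad
\|\hat u_{\rm MLE}-u_0\|_\infty=O_P\{(K\log n/n)^{1/2}\}.
$$

*(b) If $K\ge n^{1/2+\varepsilon}$, any fixed finite set of Fourier coefficients of $(\hat u-u_0)/\sigma$ converges jointly in distribution to the same coefficients of $Z$.*

*(c) If $K\ge n^{2/3+\varepsilon}$, then $(\hat u-u_0)/\sigma$ converges in distribution to $Z$ in the uniform norm.*

**Corollary 1.** *Assume A1 and A2.*

*(a) If $K/n^{3/4}\to0$, then $\hat f\to f$ uniformly, in probability.*

*(b) If $K/n^{3/4}\to c\in(0,\infty)$, then $\hat f$ converges in distribution, in the uniform norm, to the random density proportional to $f\exp(c^2Z)$.*

*(c) If $K/n^{3/4}\to\infty$, the random measure $\hat f\mu$ converges in distribution, in the weak topology, to the point mass at the maximizer of $Z$. Its total variation distance from $f\mu$ tends to 1 in probability.*

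*In particular, $\hat f$ is consistent in total variation if and only if $K=o(n^{3/4})$.*

For example, let the data be uniform. When $K$ is fixed, both estimators of the coefficient of $\cos j\theta$ have asymptotic variance $2/n$. In the range of Theorem 1(b), the asymptotic variance for score matching is instead $11K^4/(6j^2n^3)$.

Sections 4 and 5 give the proofs. The Appendix contains a kernel estimate and the routine bound for maximum likelihood, which serves as a benchmark.

## 4 An expansion of the estimator

In this section $A$ is arbitrary, $m\le n^{1-\varepsilon}$, and A2 holds with $u_0\in V$.

### 4.1 The terms of the expansion

Let $P=f\mu$ and $\nu=P_n-P$. Inner products and unmarked norms of functions refer to $L^2(P)$ or its products. For a random variable, $\|\cdot\|_p$ is the $L^p$ norm.

Let $\Pi$ be the orthogonal projection onto $V$, with kernel $k(x,y)$. Then
$$
\int k(x,y)^2P(dy)=k(x,x)=\sup_{v\in V,\ \|v\|=1}v(x)^2\le m/\min f.\tag{2}
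$$
Put $\delta v=v'+u_0'v$, so that $P(\delta v)=0$. Let $\ell(x,y)$ be the result of applying $\delta$ to $k(x,y)$ in the variable $y$. Define
$$
(Gv)(x)=\int k(x,y)v(y)\,\nu(dy),\qquad b(x)=-\int\ell(x,y)\,\nu(dy).
$$
Equation (1) says that the error $\eta=\hat u'-u_0'$ satisfies $(I+G)\eta=b$.

We use the matrix Bernstein inequality (Tropp, 2012). If $M_h$ are independent centred symmetric $m\times m$ matrices with $\|M_h\|\le L$ and $\|\sum EM_h^2\|\le v$, then
$$
{\rm pr}\big(\|\textstyle\sum M_h\|\ge t\big)\le2m\exp\{-t^2/(2v+2Lt/3)\}.
$$
On $V$, the operator $G$ is the sum of $M_h=\{k(\theta_h,\cdot)\otimes k(\theta_h,\cdot)-I\}/n$. By (2), $L$ and $v$ are $O(m/n)$. Hence $\|G\|=O_P\{(m\log n/n)^{1/2}\}$, and $I+G$ is invertible with probability tending to 1.

For a bounded function $\varphi$, put $\psi=\Pi(\varphi/f)$ and $T_1(\varphi)=\nu(\delta\psi)$. For $r\ge2$ put
$$
T_r(\varphi)=\int\psi(x_1)\,k(x_1,x_2)\cdots k(x_{r-2},x_{r-1})\,\ell(x_{r-1},x_r)\prod_{i=1}^r\nu(dx_i).
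$$
Then $T_r=-\langle\psi,G^{r-1}b\rangle$. Iterating $\eta=b-G\eta$ gives
$$
\int\varphi\eta\,d\mu=\sum_{r=1}^R(-1)^rT_r(\varphi)+\langle\psi,(-G)^R\eta\rangle.\tag{3}
$$
Fix $R\ge3$, depending only on $\varepsilon$, so large that
$$
\|G^R\eta\|=o_P(n^{-3})\|b\|.\tag{4}
$$
Note also that $E\|b\|^2\le\|\ell\|^2/n$.

### 4.2 Cumulants and graphs

Consider a joint cumulant of $T_{r_1},\ldots,T_{r_p}$, with $p\ge1$ and every $r_i\ge2$. It involves $N=\sum r_i$ integration variables, arranged in $p$ chains.

Each $T_r$ is a finite sum of products of linear statistics $\nu(g_i)$. By the formula of Leonov and Shiryaev (1959), a joint cumulant of products is a sum over the partitions $\xi$ of the factors that connect all the products. Each partition contributes the product of the joint cumulants of its blocks. A singleton block contributes zero here. A block $S$ with $|S|\ge2$ contributes
$$
n^{1-|S|}\,{\rm cum}\{g_i(\theta_1):i\in S\}.
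$$

Expand these last cumulants in moments. The result is a linear combination, with coefficients not depending on $n$, of terms
$$
n^{|\xi|-N}I(\omega).\tag{5}
$$
Here $\xi$ connects the chains and has no singletons, so $|\xi|\le N/2$, and $\omega$ is a refinement of $\xi$. To form $I(\omega)$, multiply the $p$ integrands, identify the variables in each block of $\omega$, and integrate each remaining variable against $P$.

Associate with $\omega$ a multigraph. Its vertices are the blocks, and its $N-p$ edges are the factors $k$ and $\ell$. The graph becomes connected after the $|\omega|-|\xi|$ mergers that turn $\omega$ into $\xi$, so it has at most $1+|\omega|-|\xi|$ components. Hence the number $d$ of edges outside a spanning forest satisfies
$$
d\le N-p-|\xi|+1.\tag{6}
$$

## 5 Details for the generalized von Mises model

Assume A1 and A2, and put $\rho=K/n$, so that $\sigma^2=K\rho^3$. Write $x\preceq y$ if $|x|\le C(\log n)^Cy$ for some constant $C$. A *test function* is a function whose supremum norm and total variation are bounded by a fixed constant. All estimates are uniform over test functions, and in particular over indicators of arcs.

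### 5.1 Kernels and graph integrals

Let $D(t)=\sum_{|j|\le K}e^{ijt}$ and $B(t)=\min(K,1/|t|)$, where $|t|$ is circular distance from 0. Then $D=O(B)$, $D'=O(KB)$ and $\int B\,d\mu\preceq1$. For a test function $\varphi$, put
$$
g=\frac{\varphi-c_\varphi}{f},\qquad c_\varphi=\frac{\int\varphi f^{-1}d\mu}{\int f^{-1}d\mu}.
$$
The following lemma is proved in the Appendix.

**Lemma 1.** *(a) Uniformly in $x$ and $y$,*
$$
k(x,y)-D(x-y)/f(x)\preceq1,\qquad \ell(x,y)+D'(x-y)/f(x)\preceq K.
$$
*Hence $k(x,y)\preceq B(x-y)$, $\ell(x,y)\preceq KB(x-y)$ and $\ell(x,x)\preceq K$. Also $\int\ell(x,y)^2P(dy)=O(K^3)$.*

*(b) For a test function, $\|\psi\|_\infty\preceq1$, $\|\psi-g\|=O(K^{-1/2})$ and $\|\psi'\|=O(K^{1/2})$.*

*(c) For a fixed trigonometric polynomial $\varphi$, $\|\psi-g\|_\infty\preceq K^{-1}$ and $\|\psi'\|=O(1)$.*

To bound $I(\omega)$, bound each kernel by $B$ or $KB$. Use $B\le K$ on the edges outside a spanning forest, and integrate the forest one leaf at a time. With (6), this gives
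$$
I(\omega)\preceq K^{p+d},\qquad n^{|\xi|-N}I(\omega)\preceq K\rho^{N-|\xi|}.\tag{7}
$$
The next lemma identifies the leading part of such an integral. A *cut edge* is an edge whose removal increases the number of components.

**Lemma 2.** *Take a connected multigraph with no cut edge and with $d$ edges outside a spanning tree. Let $j$ edges carry $\ell$ and the others carry $k$, and allow fixed smooth weights at the vertices. Hold one vertex at $x$ and integrate the others against $P$. Now evaluate all the weights at $x$, and make the replacements*
$$
k(y,z)\to\frac{D(y-z)}{f(x)},\qquad \ell(y,z)\to-\frac{D'(y-z)}{f(x)},\qquad P(dy)\to f(x)\mu(dy).
$$
*The change in the integral is $\preceq K^{j+d-1}$, uniformly in $x$.*

*Proof.* Make the replacements one factor at a time. A remainder from Lemma 1(a) replaces the bound $B$ on one edge by 1.

Moving the argument of a smooth function from $y$ to $x$ produces a factor $O(|y-x|)$. The distance $|y-x|$ is at most the sum of the edge lengths, and $|t|B(t)\le1$. So this error is also bounded by terms in which one $B$ is replaced by 1.

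In each case one edge has been deleted. The graph remains connected, so $d$ falls by one, and the argument for (7) applies. ∎

### 5.2 The means

**Lemma 3.** *For each fixed $r\ge2$, $ET_r(\varphi)\preceq\rho$.*

*Proof.* There is one chain, so the graph is connected and $d=r-|\omega|$. If $\omega\ne\xi$, the first bound in (7) shows that the term (5) is $\preceq\rho^{r-|\xi|}\le\rho$. When $\omega=\xi$, we must improve that bound by a factor $K$.

The edge $(i,i+1)$ is a cut edge exactly when no block meets both $\{1,\ldots,i\}$ and $\{i+1,\ldots,r\}$. The final edge, which carries $\ell$, is not a cut edge, because $\{r\}$ is not a block. Let $(i,i+1)$ be the last cut edge, taking $i=0$ if there is none. The variables $x_{i+1},\ldots,x_r$ form a connected graph with no cut edge, and they share no vertex with the earlier variables.

Apply Lemma 2 to this graph, holding $x=x_{i+1}$ fixed. After the replacements, the integrand has one odd factor $D'$, and its other factors are even. Reflecting all its variables about $x$ shows that the integral is zero. Only the error in Lemma 2 remains, which supplies the factor $K^{-1}$. Bound the rest of the chain as in (7). ∎

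### 5.3 The quadratic term

The bound (7) would allow $T_2$ to be larger than $T_3$. In fact its leading part cancels.

**Lemma 4.** *We have ${\rm var}(T_2)\preceq\rho^2$ and, for $p\ge3$, ${\rm cum}_p(T_2)\preceq\rho^p+\sigma^2\rho^{p-2}$.*

*Proof.* Write $T_2=\iint h\,d\nu\,d\nu$, where
$$
h(x,y)=\tfrac12\{\psi(x)\ell(x,y)+\psi(y)\ell(y,x)\}.\tag{8}
$$
Then $h(x,y)\preceq KB(x-y)$ and $h(x,x)\preceq K$.

Replace $\psi$ by $g$, and then $\ell$ by its leading part. By Lemma 1, the change in $h$ has norm $\preceq K$. What remains is $-\tfrac12\{\chi(x)-\chi(y)\}D'(x-y)$, where $\chi=g/f$. This function $\chi$ is bounded and has bounded variation, so $\int\{\chi(x+t)-\chi(x)\}^2\mu(dx)=O(|t|)$. Therefore
$$
\|h\|^2\preceq K^2+K^2\int|t|B(t)^2\mu(dt)\preceq K^2.
$$

Apply Section 4.2 with the kernel $h$ and $p\ge2$. A connecting partition into pairs contributes $n^{-p}$ times the trace of the $p$th power of the doubly centred kernel. This is at most $n^{-p}\|h\|^p\preceq\rho^p$ in absolute value.

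Every other partition has $|\xi|\le p-1$. By (7), it contributes $\preceq K\rho^{p+1}=\sigma^2\rho^{p-2}$. When $p=2$ the only such partition has one block, and the Cauchy–Schwarz inequality gives the better bound $K^2/n^3$. ∎

### 5.4 The cubic term

**Lemma 5.** *For test functions, ${\rm var}(T_3)\le\sigma^2(C\|\varphi\|^2+\gamma_n)$, where $\gamma_n\preceq\rho+K^{-1}$. For a fixed trigonometric polynomial $\varphi$,*
$$
\frac{{\rm var}\{T_3(\varphi)\}}{\sigma^2}\to\frac{11}{12}\int(\varphi-c_\varphi)^2f^{-3}\,d\mu.\tag{9}
$$

*Proof.* Let $F(x,y,z)=\psi(x)k(x,y)\ell(y,z)$. By (7), partitions with at most two blocks contribute $\preceq\sigma^2\rho$. There remain the fifteen pairings of six variables.

*Pairings within the chains.* Nine pairings have one pair inside each chain. Each contributes $n^{-3}$ times the covariance of two functions of one variable. Such a function is obtained by identifying two arguments of $F$ and integrating, and then subtracting the integral over those arguments taken separately. The subtracted part is $\preceq K$. We show that the first part has norm $\preceq K^{3/2}$.

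* If $x=y$, it is $\delta\Pi\{\psi(\cdot)k(\cdot,\cdot)\}$, with $k$ evaluated on the diagonal. By Lemma 1, $\psi(x)k(x,x)$ differs from $(2K+1)g(x)/f(x)$ by a function of norm $\preceq K^{1/2}$. The operator $\delta\Pi$ has norm $O(K)$. Lemma 1(b), applied to the test function $g$, gives $\|\delta\Pi(g/f)\|=O(K^{1/2})$.
* If $y=z$, it is $\psi(x)\int k(x,y)\ell(y,y)P(dy)\preceq K$.
* If $x=z$, integration by parts turns it into $\tfrac12\int k(x,y)^2(u_0'\psi-\psi')(x)\,P(dx)$. By (2), the symmetric kernel $k^2$ has operator norm $O(K)$. Also $\|u_0'\psi-\psi'\|=O(K^{1/2})$.

These nine pairings therefore contribute $\preceq K^3/n^3=\sigma^2/K$.

*Pairings across the chains.* The other six pairings match the two chains by a permutation. Each contributes at most $\|F\|^2/n^3$ in absolute value. By (2) and Lemma 1(a), $\|F\|^2=O(K^4\|\varphi\|^2)$. This proves the first assertion.

Now fix a trigonometric polynomial $\varphi$. For these six pairings, a term with $\omega\ne\xi$ has $d\le1$ and is $\preceq K^3/n^3$. When $\omega=\xi$, the graph is the union of two spanning paths on three vertices, so it has no cut edge. Lemmas 1(c) and 2 give
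$$
{\rm var}(T_3)=\frac{C_K}{n^3}\int g^2f^{-1}d\mu+o(\sigma^2),\qquad C_K=\frac16\int(H^*)^2\,d\mu^{\otimes3}.
$$
Here $H^*$ is the sum of $H(x,y,z)=D(x-y)D'(y-z)$ over the six permutations of its arguments.

Write $1_j$ for the indicator of $|j|\le K$. The Fourier coefficients of $H$ are supported on $j_1+j_2+j_3=0$, where they equal $-ij_31_{j_1}1_{j_3}$. Those of $H^*$ are therefore
$$
i\,(j_11_{j_2}1_{j_3}+j_21_{j_1}1_{j_3}+j_31_{j_1}1_{j_2}).\tag{10}
$$
This vanishes unless exactly one of the three frequencies exceeds $K$ in absolute value. In that case it is $i$ times that frequency. Parseval's identity gives
$$
C_K=\sum_{j=K+1}^{2K}j^2(2K+1-j)\sim K^4\int_1^2t^2(2-t)\,dt=\frac{11}{12}K^4,
$$
which proves (9). ∎

### 5.5 Proof of Theorem 1

Put $\tau=\sigma+\rho n^{\varepsilon/2}$. Then $\tau\le\sigma+\rho^{1/2}$, and $\tau\sim\sigma$ when $K\ge n^{1/2+\varepsilon}$. By (4) and Lemma 1(a), the remainder in (3) is $o_P(\tau)$, uniformly over test functions.

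*Moments.* Fix an even integer $p>\max(2,7/\varepsilon)$. For $j\ge2$, (7) gives
$$
{\rm cum}_j(T_r/\sigma)\preceq K^{1-j/2}\rho^{j(r-3)/2}.\tag{11}
$$
Combine this with Lemmas 3–5, using $\rho/\tau\le n^{-\varepsilon/2}$ and $j-2\ge j/3$ for $j\ge3$. For $2\le r\le R$, every cumulant of $T_r/\tau$ of order $j\ge1$ is then $\preceq n^{-j\varepsilon/6}$, except for the variance of $T_3/\tau$. Expressing moments in cumulants, we obtain
$$
\|T_r/\tau\|_p\le Cn^{-\varepsilon/7}\quad(r\ne1,3),\qquad
\|T_3/\tau\|_p\le C(\|\varphi\|+n^{-\varepsilon/7}).\tag{12}
$$

*Tightness.* Let
$$
Y_n(\theta)=\frac{2\pi}{\tau}\sum_{r=2}^R(-1)^rT_r(1_{[0,\theta]}).
$$
This is the integral from 0 of an element of $V$, so it is a trigonometric polynomial of degree at most $K$. Choose $L$ with $n\le2^L<2n$. Let $J_l$ be the largest absolute increment of $Y_n$ over the $2^l$ dyadic arcs of level $l$. By (12),
$$
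\sum_{l=l_0}^LEJ_l\le C\sum_{l=l_0}^L2^{l/p}(2^{-l/2}+n^{-\varepsilon/7})\le C2^{-l_0(1/2-1/p)}+o(1).
$$
An increment between points of the finest grid, at distance at most $2\pi2^{-l_0}$, is bounded by $2\sum_{l=l_0}^LJ_l$. Between adjacent grid points, Bernstein's inequality $\|Y_n'\|_\infty\le K\|Y_n\|_\infty$ bounds the oscillation by $2\pi\rho\|Y_n\|_\infty$. Since $Y_n(0)=0$ and $\rho\to0$, it follows that $\|Y_n\|_\infty=O_P(1)$ and that $Y_n$ is tight in the uniform norm.

*The linear term.* By Lemma 1(b), $\|\delta\psi\|^2=O(K)$ and $\|\delta\psi\|_\infty\preceq K$. Apply the exponential inequality of Bernstein at each grid point and interpolate as above. This gives
$$
\sup_\theta|T_1(1_{[0,\theta]})|=O_P\{(\rho\log n)^{1/2}\}.\tag{13}
$$
By (3), uniformly in $\theta$,
$$
(\hat u-u_0)(\theta)-(\hat u-u_0)(0)=-2\pi T_1(1_{[0,\theta]})+\tau Y_n(\theta)+o_P(\tau).\tag{14}
$$
The function $\hat u-u_0$ has zero mean, so the first bound in (a) follows. The second is proved in the Appendix.

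*The limit.* Let $K\ge n^{1/2+\varepsilon}$ and fix a trigonometric polynomial $\varphi$. Lemma 1(c) gives $T_1=O_P(n^{-1/2})=o_P(\sigma)$. By (3) and (12),
$$
\int\varphi\eta\,d\mu=-T_3(\varphi)+o_P(\sigma).
$$
The mean of $T_3/\sigma$ tends to zero by Lemma 3, and its variance has the limit (9). Its higher cumulants tend to zero by (11). It is therefore asymptotically normal.

The right side of (9) is also the variance of $(2\pi)^{-1}\int\varphi\,dZ$. Integration by parts and the Cramér–Wold device give (b). If $K\ge n^{2/3+\varepsilon}$, then (13) is $o_P(\sigma)$, so (14) shows that $(\hat u-u_0)/\sigma$ is tight. Part (b) identifies the limit, proving (c). ∎

### 5.6 Proof of Corollary 1

Parts (a) and (b) follow from Theorem 1 and the continuous mapping theorem.

For (c), note that $Z$ is a continuous Gaussian process on the circle, and ${\rm var}\{Z(s)-Z(t)\}>0$ for distinct points $s,t$. Such a process has a unique maximizer almost surely (Kim and Pollard, 1990, Lemma 2.6). By Skorokhod's representation we may write $\hat f\propto f\exp(\sigma Z_n)$, with $Z_n\to Z$ uniformly almost surely. Since $\sigma\to\infty$, the fitted mass outside any neighbourhood of the maximizer tends to zero. This gives both statements in (c).

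Finally, suppose $K/n^{3/4}$ does not tend to zero. Then (b) or (c) applies along a subsequence. Since $Z$ is almost surely nonconstant, consistency fails. ∎

## 6 Other sets of harmonics

The next result shows that, for uniform data, another choice of harmonics cannot improve the exponent for estimating the first harmonic. Suppose $1\in A$, and write the first harmonic of $\hat u$ as $\hat\kappa\cos(\theta-\hat\theta_0)$. Put
$$
Q=\sum_{a\in A}a^2,\qquad Q_0=\sum_{a\in A,\ a-1\notin A}a^2,\qquad s^2=\frac1n+\frac{Q_0}{n^2}+\frac{mQ}{n^3}.
$$

**Theorem 2.** *Let the data be uniform. Let $A$ depend on $n$ in any way such that $1\in A$ and $m\le n^{1-\varepsilon}$. Then $\hat\kappa=O_P(s)$, and there is an absolute constant $c>0$ such that*
$$
\liminf_{n\to\infty}{\rm pr}(\hat\kappa\ge cs)\ge c.
$$
*Thus $\hat\kappa$ converges in probability to its true value 0 if and only if $s\to0$. Since $Q\ge m^3/12$, this requires $m=o(n^{3/4})$.*

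Table 1 gives three cases. Removing the even harmonics halves the number of parameters, yet it raises the required sample size from order $K^{4/3}$ to order $K^{3/2}$.

*Table 1. Error in the first harmonic for uniform data, when $m\le n^{1-\varepsilon}$.*

| Positive frequencies | Order of $s^2$ | Condition for consistency of $\hat\kappa$ |
|---|---|---|
| $1,2,\ldots,K$ | $1/n+K^4/n^3$ | $K=o(n^{3/4})$ |
| Odd integers up to $K$ | $1/n+K^3/n^2$ | $K=o(n^{2/3})$ |
| $1$ and $K$ | $1/n+K^2/n^2$ | $K=o(n)$ |

*Proof.* Here $k(x,y)=\sum_{a\in A}e^{ia(x-y)}$. Apply (3) with $\varphi=\psi=e^{i\theta}$, so that its left side has modulus $\hat\kappa/2$. Rotating the data through $t$ multiplies $T_r$ by $e^{it}$, so $ET_r=0$. Put $s_3=(mQ/n^3)^{1/2}$.

*Upper bounds for $r\ge3$.* Consider a joint cumulant of $p\ge2$ copies of $T_r$ or its conjugate. Expand each edge of $I(\omega)$ in its Fourier series. An assignment of frequencies contributes only if they balance at every vertex. The frequencies outside a spanning forest then determine the rest.

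The modulus of a contribution is the product of $|a_e|$ over the $p$ edges carrying $\ell$. This is at most the sum of $|a_e|^p$ over those edges. If $e$ is not a cut edge, choose the forest to avoid it. The sum of $|a_e|^p$ over assignments is then at most $m^{d-1}Q^{p/2}$. If $e$ is a cut edge, balance forces $|a_e|\le p$. The same bound then holds up to a constant, because $Q\ge m$.

By (5) and (6), the cumulant is $O[\{Q^{1/2}m^{-1}(m/n)^{r/2}\}^p]$. Hence
$$
\|T_r\|_4=O\{s_3(m/n)^{(r-3)/2}\}.\tag{15}
$$
Also $E\|b\|^2\le Q/n$. So (3), (4) and (15) give $\hat\kappa/2=|U|+o_P(s)$, where $U=T_1-T_2+T_3$.

*Upper bounds for $r\le2$.* We have $\|T_1\|_2=n^{-1/2}$ and $\|T_1\|_4=O(n^{-1/2})$. The kernel $h$ in (8) vanishes on the diagonal. Its Fourier coefficients are supported on the pairs $(1-a,a)$, where they equal
$$
\tfrac i2\{a1_A(a)+(1-a)1_A(a-1)\}.
$$
Thus $Q_0/2\le\|h\|^2\le Q_0/2+m/4$ and $\|h\|_\infty^2\le2m\|h\|^2$.

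Expand $E|T_2|^4$ as in Section 4.2, now including the partitions that do not connect the chains. The pairings give products of traces, which are $O(\|h\|^4/n^4)$. By Hölder's inequality, the other terms are $O(n^{-5}\iint|h|^4)=O(m\|h\|^4/n^5)$. So $\|T_2\|_4=O(\|h\|/n)$, and $\|U\|_4=O(s)$.

*Lower bound.* The kernel $F$ of $T_3$ has Fourier coefficients
$$
ij_31_A(j_1-1)1_A(j_3)\qquad(j_1+j_2+j_3=1).
$$
Let $F^*$ be the sum of its six permutations, with all Fourier terms involving a zero frequency removed. The part of $U$ orthogonal to every function of at most two observations is $n^{-3}\sum_{i<j<l}F^*(\theta_i,\theta_j,\theta_l)$. Hence
$$
\|U\|_2^2\ge\binom n3n^{-6}\|F^*\|^2.
$$

List the positive elements of $A$ as $a_1<\cdots<a_{m/2}$. Suppose $a_j+a_l\notin A$, and consider the frequency triple $(a_j+1,\,-a_j-a_l,\,a_l)$. A permutation placing the negative entry last has coefficient zero. The other coefficients are nonnegative multiples of $i$, and one of them is $ia_l$. So the coefficient of $F^*$ has modulus at least $a_l$.

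Only $m/2-l$ elements of $A$ exceed $a_l$. Hence $a_j+a_l\notin A$ for at least $l$ values of $j$. Chebyshev's sum inequality gives
$$
\|F^*\|^2\ge\sum_{l=1}^{m/2}l\,a_l^2\ge mQ/8.
$$
Therefore $s_3=O(\|U\|_2)$, and (15) gives $\|T_1-T_2\|_2=O(\|U\|_2)$.

Apply the same orthogonality argument to $T_1-T_2$. Removing zero frequencies from $h$ lowers $\|h\|^2$ by $1/2$. Also $\|h\|^2\ge1$, because both $1$ and $\min A$ contribute to $Q_0$. It follows that $\|h\|/n=O(\|U\|_2)$, and then that $\|T_1\|_2=O(\|U\|_2)$.

Thus $s=O(\|U\|_2)$, with an absolute constant. The Paley–Zygmund inequality for $|U|^2$ completes the proof. ∎

## 7 Discussion

Formula (10) locates the source of the loss. The likelihood uses sample moments of orders up to $K$, whereas score matching also uses those of orders $K+1,\ldots,2K$. These extra moments interact with the high harmonics and feed noise into the low frequencies of the estimated score. Integrating the score turns this noise into the bridge $Z$. Under A1 and A2, the noise dominates the individual low-order coefficients once $K\ge n^{1/2+\varepsilon}$ and the whole log density once $K\ge n^{2/3+\varepsilon}$. It destroys consistency when $K$ reaches order $n^{3/4}$.

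For an additive model on a torus the criterion separates, so the same conclusions hold for each angle. The results concern large, unpenalized models. A degree chosen to balance bias and variance for a smooth density will usually lie below these thresholds. The proofs do not cover degrees $K=n^{1-o(1)}$, penalized criteria, or spheres of higher dimension.

## Appendix

We use Bernstein's inequality for the derivative of a trigonometric polynomial, in both the uniform and $L^2$ norms. The norms of $L^2(P)$ and $L^2(\mu)$ are equivalent.

*Proof of Lemma 1.* Put $D_x=D(x-\cdot)$. For $v\in V$ we have $\langle D_x/f,v\rangle=v(x)$, so $k(x,\cdot)=\Pi(D_x/f)$. Since $D_x-1\in V$,
$$
k(x,\cdot)=\frac{D_x-1}{f(x)}+\Pi r_x,\qquad r_x=D_x\Big\{\frac1f-\frac1{f(x)}\Big\}+\frac1{f(x)}.
$$
The function $1/f$ is Lipschitz, so $r_x$ is uniformly bounded and $\|\Pi r_x\|=O(1)$. Hence $\sup_x\int|k(x,y)|P(dy)=O(\log K)$. This says that $\Pi$ has norm $O(\log K)$ on bounded functions, and so $\|\Pi r_x\|_\infty=O(\log K)$.

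This proves the estimate for $k$. Applying Bernstein's inequality to $\Pi r_x$ gives the pointwise estimate for $\ell$. Applying it to $k(x,\cdot)$ and using (2) gives the integral estimate.

For (b), note that $\Pi(1/f)=0$, so $\psi=\Pi g$ and $\|\psi\|_\infty\preceq1$. The function $g$ has zero mean under $\mu$, and its Fourier coefficients are $O(1/|j|)$. Its partial Fourier sum $g_K$ therefore lies in $V$, with $\|g-g_K\|=O(K^{-1/2})$ and $\|g_K'\|=O(K^{1/2})$. Now use $\psi-g_K=\Pi(g-g_K)$ and Bernstein's inequality.

For (c), repeat this argument with a fixed smooth $g$, for which $\|g-g_K\|_\infty=O(K^{-1})$ and $\|g_K'\|=O(1)$. ∎

*The bound for maximum likelihood.* Let $V^+$ be $V$ together with the constants, and let $\Pi^+$ be the orthogonal projection onto it, with kernel $k^+$. The preceding argument, with $D_x$ in place of $D_x-1$, shows that $\Pi^+$ has norm $O(\log K)$ on bounded functions.

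Put $\zeta(x)=\int k^+(x,y)\nu(dy)$. As in (2), both $|k^+(x,y)|$ and $\int k^+(x,y)^2P(dy)$ are $O(K)$. The argument for (13) then gives $\|\zeta\|_\infty=O_P\{(\rho\log n)^{1/2}\}$.

Consider the map
$$
w\mapsto\zeta-\Pi^+(e^w-1-w)
$$
on the ball $\{w\in V^+:\|w\|_\infty\le2\|\zeta\|_\infty\}$. It sends 0 to $\zeta$, and its Lipschitz constant is $O_P(\|\zeta\|_\infty\log K)=o_P(1)$. With probability tending to 1, it therefore has a fixed point $w$ in the ball.

At the fixed point $\Pi^+(e^w)=1+\zeta$, so $\int ve^w\,dP=P_nv$ for all $v\in V^+$. Thus $fe^w$ is a density in the model and solves the likelihood equations. By strict concavity it is the maximum likelihood estimate, and $\hat u_{\rm MLE}-u_0=w-\int w\,d\mu$. This completes the proof of Theorem 1(a). ∎
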